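# Fields of extremals and optimal synthesis in the presence of singular arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimum time problem for a single-input control-affine system with bounded control, in any dimension. Our basic assumption is one strict inequality at the double zeros of the switching function, weaker than the strengthened generalized Legendre condition. The number of arcs and the type of the junctions are arbitrary.

Suppose that a normal extremal satisfies the inequality, that the controlled field does not vanish along it, and that its extended second variation is positive. Then it lies in a field of genuine Pontryagin extremals, generated by a $C^{1,1}$ solution of the Hamilton–Jacobi–Bellman equation. Under a further controllability assumption, nearby end-points are joined by a unique local minimizer and the local minimum time function is $C^{1,1}$.

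For analytic systems the inequality alone gives a locally uniform bound on the number of arcs. If it holds along all optimal extremals between two points, and trajectories remain in a compact set, it yields a local piecewise analytic synthesis.

**Keywords:** minimum time, singular arc, field of extremals, optimal synthesis, subanalytic value function.

## 1. Introduction

We consider the problem of minimizing $T$ subject to

$$\dot\xi=f_0(\xi)+uf_1(\xi),\qquad |u|\le 1,\qquad \xi(0)=x_0,\quad \xi(T)=x_f, \tag{1}$$

where $f_0,f_1$ are $C^\infty$ vector fields on an $n$-dimensional manifold $M$. We fix a reference triplet $(\widehat T,\widehat\xi,\widehat u)$ with end-points $\widehat z=(\widehat x_0,\widehat x_f)$.

**Definition 1.** The trajectory $\widehat\xi$ is a *strict strong local minimizer* if it is the only minimizer among the trajectories with end-points $\widehat z$ whose graph lies in some neighborhood of the graph of $\widehat\xi$ and whose duration lies in some neighborhood of $\widehat T$.

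In the Calculus of Variations, the strengthened Legendre and Jacobi conditions place an extremal in a field, and they solve the problem for all nearby end-points. For (1) the maximized Hamiltonian has a corner, and extremals merge and branch along singular arcs.

Poggiolini and Stefani (2008) get around this difficulty for one bang arc followed by one singular arc, with feedback singular control and a nondegenerate junction. They use a larger Hamiltonian, whose trajectories they call almost-extremals. The same device is used for other fixed concatenations by Poggiolini and Stefani (2011, 2020), and is put in abstract form by Stefani and Zezza (2015).

Two questions arise. Does a field of genuine extremals exist? And what are the neighboring optimal trajectories when the junctions degenerate, so that the sequence of arcs does not persist?

Our answers rest on the junction inequality of Poggiolini and Stefani (2008), which we require only for *one of the two* bang controls, not necessarily the one in use.

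- With a positive second variation, a normal extremal along which $f_1\ne0$ lies in a genuine field (Theorem 1). It may have infinitely many arcs, saturated singular arcs and tangential zeros of the switching function.
- With controllability in addition, there is a unique local synthesis and its cost is $C^{1,1}$ (Theorem 2).
- For analytic systems the inequality excludes chattering, uniformly and in every dimension. Where it holds along all optimal extremals, and trajectories remain in a compact set, the synthesis is piecewise analytic (Theorem 3). No second variation is involved here.
- For a bang–singular extremal with unsaturated singular control, the field can be chosen $C^\infty$ under the assumptions of Theorem 1. Under those of Theorem 2 the cost is $C^{2,1}$ and not $C^3$ (Theorem 4).

Genuine fields are known for bang–bang extremals (Agrachev, Stefani and Zezza, 2002) and for piecewise regular ones (Agrachev and Motta, 2026). Families of extremals around a nondegenerate singular arc appear in Bonnard and Kupka (1993). Aronna et al. (2012) give conditions for a Pontryagin minimum with finitely many arcs and strict complementarity. For the stability of a bang–singular–bang structure see Poggiolini and Stefani (2013) and Felgenhauer (2013).

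The passage from a bound on the number of arcs to a subanalytic synthesis is due to Brunovský (1980) and Sussmann. Such bounds are known for a class of bang–bang systems (Sussmann, 1979), in the analytic plane (Sussmann, 1987), and in dimension three under nondegeneracy conditions (Schättler and Jankovic, 1993; Agrachev and Sigalotti, 2003). In arbitrary dimension Kupka (1987) describes the nondegenerate double zeros of the switching function, and Boarotto and Sigalotti (2019, Theorem 17) show that junctions accumulate only at degenerate ones. Theorem 3 covers the degenerate zeros at which the strengthened generalized Legendre condition holds, whatever their order. Some restriction is unavoidable, because of Fuller's phenomenon.

Section 2 states the results. Section 3 bounds the number of arcs. Section 4 derives from the second variation an inequality valid along all neighboring extremals. Section 5 completes the proofs and Section 6 gives examples.

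## 2. Statement of the results

### 2.1. Notation

Put $f_{01}=[f_0,f_1]$ and $f_{i01}=[f_i,f_{01}]$. For $\ell\in T^*M$ let $F_I(\ell)=\langle\ell,f_I\rangle$, and let $\overrightarrow F_I$ be the associated Hamiltonian vector field. The maximized Hamiltonian is $H^{\max}=F_0+|F_1|$.

An *extremal* is a nonzero solution of

$$\dot\lambda=(\overrightarrow F_0+u\overrightarrow F_1)(\lambda),\qquad |u|\le1,\qquad uF_1(\lambda)=|F_1(\lambda)|\quad\text{a.e.}$$

The function $H^{\max}$ is constant along an extremal, which is called *normal* if $H^{\max}=1$. By the Pontryagin Maximum Principle (PMP), every local minimizer is the projection of an extremal with $H^{\max}\ge0$. Extremals solve an upper semicontinuous differential inclusion with compact convex values. Hence they can be continued locally, and their nonzero uniform limits are extremals.

The *switching function* $\varphi=F_1\circ\lambda$ satisfies

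$$\dot\varphi=F_{01}(\lambda),\qquad \ddot\varphi=F_{001}(\lambda)+uF_{101}(\lambda)\quad\text{a.e.} \tag{2}$$

A zero of $\varphi$ is *double* if $\dot\varphi$ vanishes there, and *simple* otherwise. On a *bang arc* $u\equiv1$ or $u\equiv-1$. On a *singular arc* $\varphi\equiv0$.

### 2.2. The regularity condition

Let $\mathcal R\subset T^*M$ be the open set of covectors at which

$$F_1=F_{01}=0\quad\Longrightarrow\quad F_{101}+|F_{001}|>0. \tag{3}$$

The inequality says that $s(F_{001}+sF_{101})>0$ for at least one $s\in\{-1,1\}$. It follows from the strengthened generalized Legendre condition $F_{101}>0$. On a singular arc in $\mathcal R$, (2) and (3) give $F_{101}>0$ and $u=-F_{001}/F_{101}$.

**Assumption 1.** The trajectory $\widehat\xi$ is the projection of a normal extremal $\widehat\lambda$ contained in $\mathcal R$, and $f_1\ne0$ along $\widehat\xi$.

**Remark 1.** Condition (3) is the strict form of a necessary condition. Suppose that $F_{101}+|F_{001}|<0$ at a double zero, and put $k_\pm=-(F_{101}\pm F_{001})\circ\lambda$. Near that time $k_\pm>0$, and $E=\frac12\dot\varphi^2+k_+\varphi^++k_-\varphi^-$ satisfies $|\dot E|\le CE$. So the extremal is singular there, with $|u|<1$ and $F_{101}<0$. For a minimizer whose extremal lift is unique up to a positive factor, the generalized Legendre condition excludes this (Krener, 1977).

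Let $Z\subset[0,\widehat T]$ be the zero set of $\widehat\varphi=F_1\circ\widehat\lambda$. Let $Z_1$ be the set of simple zeros, and $Z_2$ the set of double zeros at which $F_{101}\le0$.

**Lemma 2.1.** *Under Assumption 1, $Z_1$ and $Z_2$ are finite sets of isolated points of $Z$.*

*Proof.* At a point of $Z_2$ we have $|F_{001}|>|F_{101}|$, so $\widehat\varphi$ is strictly convex or strictly concave nearby. Thus the compact set $Z_2$ consists of isolated zeros.

Simple zeros are isolated and can accumulate only at a double zero. On a small interval around a double zero there is, by (3), a sign $s$ such that $s\widehat\varphi$ is convex wherever it is positive. Hence every component of $\{s\widehat\varphi>0\}$ contains an end of the interval, and the interior of the interval contains at most two simple zeros. ∎

### 2.3. The second order conditions

Since $f_1\neq0$ along $\widehat\xi$, a neighborhood of the graph carries coordinates $x$, smoothly dependent on $t$, in which $f_1$ is the constant vector $e=\partial/\partial x_1$. To obtain them, take a smooth curve uniformly close to $\widehat\xi$, take along it a smooth family of discs transversal to $f_1$, and apply the flow of $f_1$. We choose the coordinates independent of $t$ near $0$ and near $\widehat T$. Extremals $\lambda=(x,p)$ then satisfy

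$$\dot x=f(t,x)+ue,\qquad \dot p=-pf_x(t,x),\qquad \varphi=pe, \tag{4}$$

with $f$ smooth. Set

$$A(t)=f_x(t,\widehat x(t)),\qquad \Gamma(t)=-\widehat p(t)f_{xx}(t,\widehat x(t)),\qquad R(t)=\Gamma(t)[e]^2=F_{101}(\widehat\lambda(t)).$$

A *variation* is a function $y\in L^2_{\rm loc}(\mathbb R)$ which vanishes on $(-\infty,0)$, is constant on each component of $\mathbb R\setminus Z$, and satisfies $\zeta(\widehat T)+y(\widehat T+)e=0$, where

$$\delta=\zeta+ye,\qquad \dot\zeta=A\delta,\qquad \zeta(0)=0.$$

The *extended second variation* is

$$J''[y]=\frac12\int_0^{\widehat T}\Gamma[\delta]^2\,dt+\frac14\sum_{t\in Z_1}|\dot{\widehat\varphi}(t)|\,\big(y(t+)-y(t-)\big)^2 .$$

Here $y$ stands for a primitive of the control variation, as in Goh (1966). The sum is the switching term of Milyutin and Osmolovskii (1998). The integral term is the continuous extension of the Hessian of the end-point map, contracted with $-\frac12\widehat\lambda(\widehat T)$, so it does not depend on the coordinates. For the extremals of Poggiolini and Stefani (2008), $J''$ is their extended second variation.

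**Assumption 2.** $J''[y]>0$ for every variation $y\neq0$.

Variations form a linear space. At tangential zeros and on saturated arcs this space may be larger than the critical cone, and we do not claim that Assumption 2 is necessary.

**Remark 2.** Under Assumption 1, Assumption 2 holds on every sufficiently short subinterval around a given time $t_0$. If $R(t_0)>0$, this follows from $\|\zeta\|_{L^2}\le C\,(\text{length})\,\|\delta\|_{L^2}$. Otherwise the subinterval contains at most one zero. Then $y$ has at most one jump, and the end condition forces it to vanish.

Let $I_s$ be the set of interior points of $Z$ at which $|F_{001}|<F_{101}$. On $I_s$ the control $\widehat u$ is continuous and $|\widehat u|<1$.

**Assumption 3 (controllability).** No nonzero solution $\mu$ of the adjoint equation along $(\widehat\xi,\widehat u)$ satisfies both $\langle\mu,\dot{\widehat\xi}\rangle=0$ a.e. on $[0,\widehat T]$ and $\langle\mu,f_1\rangle=0$ on $I_s$.

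### 2.4. Main results

**Theorem 1.** *Under Assumptions 1 and 2 there is a function $V$ of class $C^{1,1}$, on an open neighborhood $\mathcal V$ of the graph of $\widehat\xi$ in $\mathbb R\times M$, such that*

$$\partial_tV+H^{\max}(d_xV)=0,\qquad d_xV(t,\widehat\xi(t))=\widehat\lambda(t). \tag{5}$$

*From each point of $\mathcal V$ there starts exactly one trajectory along which $V$ is constant, and its lift by $d_xV$ is an extremal. Moreover, $\widehat\xi$ is a strict strong local minimizer.*

The class $C^{1,1}$ cannot be replaced by $C^2$ when $Z_1\ne\emptyset$. Indeed, at a zero of $\widehat\varphi$ both functions $(\partial_t+f_0\pm f_1)V$ attain their maximum $0$. If $V$ is $C^2$, their differentials vanish there, which gives $F_{01}=0$.

For $z=(x_0,x_f)$ near $\widehat z$, the *local problem* is (1) restricted to durations and graphs in fixed, sufficiently small, closed neighborhoods of those of $\widehat\xi$. We denote its value by $\mathcal T_{\rm loc}(z)$.

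**Theorem 2.** *Under Assumptions 1–3, the local problem has a unique minimizer for every $z$ near $\widehat z$. The minimizers are the projections of the normal extremals $\lambda:[0,T]\to T^*M$ close to $\widehat\lambda$, with $T$ close to $\widehat T$. The function $\mathcal T_{\rm loc}$ is $C^{1,1}$ and $d\mathcal T_{\rm loc}=(-\lambda(0),\lambda(T))$.*

For an analytic system, we say that there is a *finite analytic synthesis* on a set $D$ of pairs of end-points if the following hold.

- The minimizers with end-points in $D$ have a uniformly bounded number of bang and singular arcs.
- The graph of the value function over $D$ is subanalytic.
- $D$ is a finite union of subanalytic analytic submanifolds. On each of them the value is analytic, and one can select a minimizing extremal with a fixed sequence of arcs, whose durations and initial covector are analytic in $z$.

**Theorem 3.** *Let $M,f_0,f_1$ be real analytic.*

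1. *For every compact $\mathcal K\subset\mathcal R$ and every $T>0$ there is $N$ such that each extremal in $\mathcal K$ of duration at most $T$ consists of at most $N$ bang and singular arcs.*
2. *Let $\mathcal T$ be the global minimum time function and let $0<\mathcal T(\widehat z)<\infty$. Suppose that the trajectories of duration at most $\mathcal T(\widehat z)+1$ starting near $\widehat x_0$ remain in a compact set. Suppose also that every extremal with $H^{\max}\ge0$ over a minimizer for $\widehat z$ lies in $\mathcal R$. Then, for some neighborhood $\mathcal N$ of $\widehat z$ and some $\eta>0$, there is a finite analytic synthesis on $\{z\in\mathcal N:\mathcal T(z)\le\mathcal T(\widehat z)+\eta\}$.*
3. *Under Assumptions 1–3, the local problem has a finite analytic synthesis on a neighborhood of $\widehat z$.*

By part 1, the piecewise analyticity assumed in the junction theorem of McDanell and Powers (1971) is automatic where $F_{101}>0$. Part 2 is a counterpart of the subanalyticity of sub-Riemannian distances in the absence of abnormal minimizers (Agrachev, 1998).

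**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that, for some $\widehat\tau\in(0,\widehat T)$ and $u_1\in\{-1,1\}$,*

$$u_1\widehat\varphi>0\ \text{ on }[0,\widehat\tau),\qquad \widehat\varphi=0\ \text{ and }\ |F_{001}(\widehat\lambda)|<F_{101}(\widehat\lambda)\ \text{ on }[\widehat\tau,\widehat T].$$

1. *Near the graph of $\widehat\xi$, problem (5) has a $C^\infty$ solution which is constant along the trajectories with control $u_1$.*
2. *If Assumption 3 holds as well, then $\mathcal T_{\rm loc}$ is $C^{2,1}$ near $\widehat z$ and is not $C^3$ in any neighborhood of $\widehat z$.*

In part 1 the whole reference extremal, singular arc included, lies in a smooth field of bang extremals.

## 3. Geometry near the double zeros

The following lemma is due to Sussmann (1979). We include a proof.

**Lemma 3.1.** *Given $m$ and $C$, there is $\theta>0$ with the following property. Let $(a_0,\dots,a_{m-1})$ be a nonzero solution, on an interval of length at most $\theta$, of*

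$$\dot a_j=a_{j+1}+\sum_{i\le j}b_{ji}(t)a_i\quad(0\le j<m),\qquad a_m=0,\qquad |b_{ji}|\le C.$$

*Then $a_0$ has at most $m-1$ zeros.*

*Proof.* We use induction on $m$, the case $m=1$ being clear. Suppose that there are solutions with $m$ zeros whose convex hulls have lengths $\theta\to0$. Rescale each hull to $[0,1]$, multiply $a_j$ by $\theta^j$, and normalize the solution in the uniform norm. The coefficients become $O(\theta)$. A subsequence therefore converges uniformly to $(P,P',\dots,P^{(m-1)})$, where $P\neq0$ is a polynomial of degree less than $m$.

Since $P(0)=P(1)=0$, each root has multiplicity $k\le m-2$. Near such a root $a_k$ is bounded away from zero, so $a_{k+1}$ is a bounded multiple of $a_k$. By the inductive hypothesis, applied to $(a_0,\dots,a_k)$, at most $k$ zeros of $a_0$ lie near the root. Thus $a_0$ has at most $m-1$ zeros, a contradiction. ∎

The point of the next proof is that, near a saturation point, the distance of the control from its bound is controlled by the very function whose zeros must be counted. A related mechanism excludes Zeno behavior in complementarity systems (Pang and Shen, 2007; Shen, 2014).

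*Proof of Theorem 3, part 1.* By compactness it suffices to bound the number of arcs of short extremals near a given $\ell\in\mathcal R$.

If $F_1(\ell)\ne0$ or $F_{01}(\ell)\ne0$, there are at most two arcs. If $|F_{001}(\ell)|>|F_{101}(\ell)|$, then $\varphi$ is strictly convex or concave and there are at most three.

In the remaining case (3) gives $F_{101}(\ell)>0$. Changing the sign of $f_1$ if necessary, we may assume $F_{001}(\ell)\le0$. Near $\ell$ we then have $F_{101}>0$ and $F_{001}-F_{101}<0$. Thus $\varphi$ is concave where it is negative, and every component of $\{\varphi<0\}$ contains an end of the time interval. After removing at most two bang arcs, we may assume $\varphi\ge0$.

Define

$$G_0=F_{001}+F_{101},\qquad G_{j+1}=(\overrightarrow F_0+\overrightarrow F_1)G_j,\qquad a_j=G_j\circ\lambda .$$

Where $\varphi>0$ we have $u=1$. Almost everywhere on $\{\varphi=0\}$ we have $\ddot\varphi=0$, hence $1-u=a_0/F_{101}(\lambda)$. In both cases $1-u$ is a uniformly bounded multiple of $a_0$, and therefore

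$$\dot a_j=a_{j+1}-(1-u)(\overrightarrow F_1G_j)(\lambda)=a_{j+1}+b_j(t)a_0$$

with $b_j$ bounded independently of the extremal.

The ring of analytic germs at $\ell$ is Noetherian. So $G_m=\sum_{j<m}c_jG_j$ near $\ell$, for some $m\ge1$ and some analytic $c_j$. Lemma 3.1 now applies. On a short interval, either $a_0\equiv0$ and then $u\equiv1$, or the zeros of $a_0$ cut the interval into at most $m$ pieces.

On a piece where $a_0<0$, the set $\{\varphi=0\}$ is null because $1-u\ge0$, so the piece is one bang arc. On a piece where $a_0>0$, the nonnegative function $\varphi$ is convex, so its zero set is connected and there are at most three arcs. Altogether there are at most $3m+2$ arcs. ∎

## 4. The extended second variation

We show that Assumption 2 controls all extremals near $\widehat\lambda$, whatever their arcs. At the points of $Z_2$ the coefficient $R$ is not positive, and the following inequality compensates for this.

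**Lemma 4.1.** *Let $\varphi$ be a strictly convex $C^{1,1}$ function on a compact interval, with $\ddot\varphi\ge B>0$ a.e. on $\{\varphi<0\}$. Let $|v|\le2$, $\varphi v\le0$ and $\int v=0$. If $Y$ is the primitive of $v$ vanishing at the ends, then*

$$\int|\varphi v|\,dt\ge\frac B4\int Y^2dt .$$

*Proof.* Extend $\varphi$ to a $C^{1,1}$ function on $\mathbb R$ with $\ddot\varphi=B$ outside the interval, and extend $v$ and $Y$ by zero. If $\varphi\ge0$, then $v\le0$ a.e. and so $v=0$. Otherwise we may assume that $\{\varphi<0\}=(-d,d)$.

Let $P(t)=\max\{-d,\min\{t,d\}\}$, and define $\varphi_0$ by $\dot\varphi_0=BP$, $\varphi_0(\pm d)=0$. The difference $\varphi-\varphi_0$ is convex and vanishes at $\pm d$. Hence $\varphi_0$ has the sign of $\varphi$, and $|\varphi_0|\le|\varphi|$.

The function $Q=P-Y/2$ increases from $-d$ to $d$, with $0\le\dot Q\le1$. Consequently

$$\int(d^2-Q^2)\ge\int(d^2-Q^2)\dot Q=\tfrac43d^3=\int(d^2-P^2).$$

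It follows that

$$\int|\varphi v|\ge-\int\varphi_0v=B\int PY=B\int(P^2-Q^2)+B\int(P-Q)^2\ge\frac B4\int Y^2 .$$

This is the claim. ∎

From now on we fix a continuation of $\widehat\lambda$, as an extremal, to a compact interval $I$ containing $[0,\widehat T]$ in its interior. The set $Z\subset[0,\widehat T]$ is unchanged.

**Proposition 4.2.** *Under Assumptions 1 and 2 there are $\varepsilon,c,K>0$ with the following property. Let $(x,p)$ be an extremal and $\widetilde x$ a trajectory, both defined on $[a,b]\subset[-\varepsilon,\widehat T+\varepsilon]$. Suppose that $|x-\widehat x|$, $|p-\widehat p|$ and $|\widetilde x-\widehat x|$ are at most $\varepsilon$. Then $\Delta=\widetilde x-x$ satisfies*

$$p(b)\Delta(b)-p(a)\Delta(a)+c\int_a^b|\Delta|^2dt\le K\big(|\Delta(a)|^2+|\Delta(b)|^2\big). \tag{6}$$

*Proof.* Let $v=\widetilde u-u$ be the difference of the controls, so that $|v|\le2$ and $\varphi v\le0$. By (4) and Taylor's formula,

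$$\frac d{dt}(p\Delta)=-|\varphi v|-\tfrac12\Gamma[\Delta]^2+O(\varepsilon|\Delta|^2). \tag{7}$$

Suppose that (6) fails for $\varepsilon=c=1/k$ and $K=k$, for all large $k$. Index the corresponding objects by $k$, and put $\sigma_k=\|\Delta_k\|_{L^2}$. Then $\sigma_k>0$, $\sigma_k\to0$, and (7) gives

$$\int|\varphi_kv_k|+\frac12\int\Gamma[\Delta_k]^2+k\big(|\Delta_k(a_k)|^2+|\Delta_k(b_k)|^2\big)\le o(\sigma_k^2). \tag{8}$$

In particular $\int|\varphi_kv_k|=O(\sigma_k^2)$, and the end values of $\Delta_k$ are $o(\sigma_k)$.

*Step 1: the limit variation.* Extend $v_k$ and $\delta_k=\Delta_k/\sigma_k$ by zero, and set

$$y_k(t)=\frac1{\sigma_k}\int_{-\infty}^tv_k,\qquad \zeta_k(t)=\int_{-\infty}^tA\delta_k .$$

Integrating the equation for $\Delta_k$, we get $\delta_k=\zeta_k+y_ke+o(1)$ uniformly on $\mathbb R$. Along a subsequence, $\delta_k\rightharpoonup\delta$ and $y_k\rightharpoonup y$ weakly in $L^2_{\rm loc}$, and $\zeta_k\to\zeta$ uniformly. The limit $\delta$ vanishes outside $[0,\widehat T]$.

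On a compact interval disjoint from $Z$, the functions $|\varphi_k|$ are eventually bounded away from zero wherever they are defined. So the total variation of $y_k$ on that interval is $O(\sigma_k)$. Therefore $y$ is a variation in the sense of Section 2.3, and $r_k=y_k-y$ tends to zero locally uniformly outside $Z$.

Since $\delta_k-\delta=r_ke+o(1)$ and $r_k\rightharpoonup0$, inequality (8) yields

$$\frac1{\sigma_k^2}\int|\varphi_kv_k|+\frac12\int_0^{\widehat T}\Gamma[\delta]^2+\frac12\int_IRr_k^2\le o(1). \tag{9}$$

Surround the points $t\in Z_1\cup Z_2$ by small disjoint closed intervals $I_t$ containing no other point of $Z$. Below, $\kappa$ denotes a sufficiently small positive constant.

*Step 2: the points of $Z_1$.* On $I_t\cap[a_k,b_k]$ we have $|\dot\varphi_k|\ge\beta$, where $\beta$ is as close to $|\dot{\widehat\varphi}(t)|$ as we wish if $I_t$ is small and $k$ is large. Each of the parts $v_k^\pm$ is supported in an interval on which $|\varphi_k|$ is at least $\beta$ times the distance from one end. As $|v_k|\le2$,

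$$\int_{I_t}|\varphi_k|v_k^\pm\ge\frac\beta4\Big(\int_{I_t}v_k^\pm\Big)^2 .$$

Thus the $y_k$ are uniformly bounded on $I_t$, and $r_k\to0$ in $L^2(I_t)$. Applying the same estimate on smaller and smaller intervals around $t$, we obtain

$$\liminf_k\frac1{\sigma_k^2}\int_{I_t}|\varphi_kv_k|\ge\frac14|\dot{\widehat\varphi}(t)|\big(y(t+)-y(t-)\big)^2 .$$

*Step 3: the points of $Z_2$.* By symmetry assume that $F_{001}>0$ at $\widehat\lambda(t)$. At this point

$$\tfrac14(F_{001}-F_{101})+\tfrac12F_{101}=\tfrac14(F_{001}+F_{101})>0.$$

Choose $B$ slightly smaller than $F_{001}-F_{101}$. If $I_t$ is small and $k$ is large, then $B/4+R/2\ge\kappa$ on $I_t$, and by (2) the function $\varphi_k$ satisfies the hypotheses of Lemma 4.1 on $I_t\cap[a_k,b_k]$.

On $I_t$, multiply one of $v_k^+,v_k^-$ by a factor in $[0,1]$ so that the mean becomes zero. This does not increase $|\varphi_kv_k|$. The values of $y_k$ at the ends of $I_t$ are bounded, so the new primitive is $\sigma_k(r_k+\rho_k)$ with $\rho_k$ uniformly bounded.

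The sequence $r_k$ is bounded in $L^2$ and tends to zero locally uniformly on $I_t\setminus\{t\}$. Hence it tends to zero in $L^1(I_t)$, and $\int_{I_t}r_k\rho_k\to0$. Lemma 4.1 now gives

$$\frac1{\sigma_k^2}\int_{I_t}|\varphi_kv_k|+\frac12\int_{I_t}Rr_k^2\ge\kappa\int_{I_t}r_k^2+o(1).$$

*Step 4: conclusion.* The set $Z\setminus(Z_1\cup Z_2)$ is compact, and $R\ge2\kappa$ on a neighborhood of it. On the part of $I$ outside this neighborhood and the intervals $I_t$, we have $r_k\to0$ uniformly. Inserting all these estimates in (9), we find

$$J''[y]+\kappa\limsup_k\int_Ir_k^2\le0 .$$

By Assumption 2, $y=0$ and $y_k\to0$ in $L^2(I)$. Then $\zeta=0$, so $\delta_k\to0$ in $L^2(I)$. This contradicts $\|\delta_k\|_{L^2}=1$. ∎

## 5. Proof of the main theorems

### 5.1. The field of extremals

*Proof of Theorem 1.* With the constants of Proposition 4.2, put $b=\widehat T+\varepsilon$ and

$$\Phi(x)=\widehat p(b)(x-\widehat x(b))-K|x-\widehat x(b)|^2 .$$

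Let $\mathcal V=\{(t,x):-\varepsilon<t<b,\ |x-\widehat x(t)|<\eta\}$, with $\eta$ small. For $(t,x)\in\mathcal V$, let $V(t,x)$ be the maximum of $\Phi(x(b))$ over the trajectories which start from $x$ at time $t$ and satisfy $|x(\cdot)-\widehat x(\cdot)|\le\varepsilon$. This set of trajectories is compact. It contains the one with control $\widehat u$, which gives $V\ge-C\eta$.

Apply (6) to $\widehat\lambda$ and a maximizer. We get $\int_t^b|x-\widehat x|^2\le C\eta$. Trajectories are equi-Lipschitz, so maximizers approach $\widehat x$ uniformly as $\eta\to0$, and the constraint is inactive for small $\eta$. By PMP each maximizer is the projection of an extremal with $p(b)=d\Phi(x(b))$. By (4), $|p-\widehat p|\le\varepsilon$ for small $\eta$. So (6) applies to this extremal too.

Let $x(\cdot)$ and $\widetilde x(\cdot)$ be maximizers for $(t,x)$ and $(t,\widetilde x)$. By the form of $\Phi$ and by (6),

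$$V(t,\widetilde x)-V(t,x)=p(b)\Delta(b)-K|\Delta(b)|^2\le p(t)(\widetilde x-x)+K|\widetilde x-x|^2-c\int_t^b|\Delta|^2 .$$

For $\widetilde x=x$ this shows that the maximizer is unique. In the other direction, start from $\widetilde x$ with the control of $x(\cdot)$. Then $|\Delta|\le C|\widetilde x-x|$, the constraint is satisfied, and (7) with $v=0$ gives

$$V(t,\widetilde x)-V(t,x)\ge p(t)(\widetilde x-x)-C|\widetilde x-x|^2 .$$

The two inequalities show that $V(t,\cdot)$ is $C^{1,1}$, uniformly in $t$, and that $V_x(t,x)=p(t)$.

A final part of a maximizer is a maximizer. So $V(s,x(s))=V(t,x)$ and $V_x(s,x(s))=p(s)$ for $s>t$, as long as $(s,x(s))\in\mathcal V$. It follows that $V_x$ is locally Lipschitz in time, and that

$$V(s,x)-V(t,x)=-(s-t)\big(p(t)f(t,x)+|p(t)e|\big)+O((s-t)^2)$$

locally uniformly. Hence $V$ is $C^{1,1}$ and $V_t+V_xf+|V_xe|=0$. This is the equation in (5), written in the moving coordinates. By (6), the maximizer from a point of the reference graph is $\widehat x$ itself, so $V=0$ and $d_xV=\widehat\lambda$ there.

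If $V$ is constant along a trajectory in $\mathcal V$, continuing that trajectory by a maximizer produces a maximizer. This proves the uniqueness assertion.

Finally, $V$ is nonincreasing along all trajectories in $\mathcal V$. If one of them joins $\widehat x_0$ to $\widehat x_f$ in a time $T$ near $\widehat T$, normality gives

$$0\ge V(T,\widehat x_f)=-(T-\widehat T)+O((T-\widehat T)^2),$$

so $T\ge\widehat T$. If $T=\widehat T$, then (6) shows that the trajectory is $\widehat\xi$. ∎

### 5.2. The local synthesis

*Proof of Theorem 2.*

*Step 1: minimizers are close normal extremals.* Perturb the reference equation to $\dot\xi=(1+w)(f_0+(\widehat u+v)f_1)$, where $w,v$ are small in $L^\infty$ and $v$ is supported in a compact subset of $I_s$. After a change of time, its solutions are trajectories of (1). Assumption 3 says that the derivatives of the final point in the directions $(w,v)$ span the tangent space.

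By the implicit function theorem, applied to $n$ such directions, each $z$ near $\widehat z$ is joined by a trajectory which tends to $\widehat\xi$, with duration tending to $\widehat T$, as $z\to\widehat z$. By compactness the local problem has minimizers. By Theorem 1 they too tend to $\widehat\xi$, so they satisfy PMP.

Normalize their covectors by $|p(0)|=1$. Any limit $\lambda$ is an extremal over $\widehat\xi$ with $H^{\max}=h\ge0$. Its control is $\widehat u$, since $f_1\neq0$. Assumption 3, applied to $\lambda-h\widehat\lambda$, gives $\lambda=h\widehat\lambda$, and so $h>0$. Thus all minimizers are projections of normal extremals close to $\widehat\lambda$.

*Step 2: comparison.* Let $\lambda=(x,p)$ and $\widetilde\lambda=(\widetilde x,\widetilde p)$ be any two normal extremals close to $\widehat\lambda$, with durations $T,\widetilde T$ close to $\widehat T$ and end-points $z,\widetilde z$. Put

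$$d=|\widetilde z-z|,\qquad L=(-p(0),p(T)),\qquad m=|\widetilde p(0)-p(0)|,\qquad \sigma^2=\int_0^{\min\{T,\widetilde T\}}|\Delta|^2 .$$

Restrict or continue $\lambda$ to $[0,\widetilde T]$ and apply (6). Since $p\dot x=1$ near $\widehat T$, we obtain

$$\widetilde T-T\ge L(\widetilde z-z)+c\sigma^2-C(d+|\widetilde T-T|)^2. \tag{10}$$

Together with the symmetric inequality, this gives $|\widetilde T-T|\le Cd$. By (4), $|\widetilde L-L|\le C(m+\sigma+d)$. Adding the two inequalities, we get

$$\sigma^2\le Cd\,(m+\sigma+d). \tag{11}$$

*Step 3: $m\le C\sigma$.* Otherwise there are pairs of extremals converging to $\widehat\lambda$ with $\sigma/m\to0$. By (4), a subsequence of $\mu_k=(\widetilde p-p)/m$ converges uniformly to a nonzero solution $\mu$ of the adjoint equation. The maximum condition and normality give

$$\mu_k\,(f_0(x)+ue)\le C|\Delta|/m,\qquad \mu_k\,(f_0(\widetilde x)+\widetilde ue)\ge-C|\Delta|/m .$$

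Both controls converge weakly to $\widehat u$, so $\langle\mu,\dot{\widehat\xi}\rangle=0$ a.e.

On a compact subinterval of $I_s$, every extremal close to $\widehat\lambda$ satisfies $\frac{d^2}{dt^2}|\varphi|\ge\kappa>0$ wherever $\varphi\ne0$. If $\varphi(t)\neq0$, then $|\varphi(s)|\ge\kappa(s-t)^2/2$ on one side of $t$, up to the end of the subinterval. But $\varphi\to0$ uniformly there. Hence, at each $t\in I_s$, both switching functions eventually vanish. So $\mu e=0$ on $I_s$, which contradicts Assumption 3.

*Step 4.* By (11) and Step 3, $m+\sigma\le Cd$. For $d=0$ the two extremals coincide. With Step 1, this proves uniqueness and the description of the minimizers. Moreover $L$ is Lipschitz in $z$, and (10) with its symmetric version gives $|\widetilde T-T-L(\widetilde z-z)|\le Cd^2$. ∎

### 5.3. Analytic systems

We use the following facts (van den Dries and Miller, 1996). Globally subanalytic sets are stable under Boolean operations and projections. They admit subanalytic selections. The domain of a globally subanalytic map has a finite partition into subanalytic analytic cells on which the map is analytic. We apply these facts in finitely many relatively compact analytic charts.

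*Proof of Theorem 3, parts 2 and 3.* For part 2, let $z_k\to\widehat z$ with $\limsup\mathcal T(z_k)\le\mathcal T(\widehat z)$. Minimizers exist by compactness. Their extremals, normalized to have unit initial covector, subconverge to an extremal with $H^{\max}\ge0$ over a minimizer for $\widehat z$. The ranges of all normalized extremals of the latter kind form a compact subset of $\mathcal R$. Choose a compact subanalytic neighborhood $\mathcal K\subset\mathcal R$ of this set.

For a small ball $\mathcal N$ and a small $\eta$, all the normalized minimizing extremals in question lie in $\mathcal K$. By part 1 they have a bounded number of arcs. Each arc is an integral curve of one of the fields

$$\overrightarrow F_0+\overrightarrow F_1,\qquad \overrightarrow F_0-\overrightarrow F_1,\qquad \overrightarrow F_0-\frac{F_{001}}{F_{101}}\overrightarrow F_1,$$

and lies, respectively, in the part of $\mathcal K$ where

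$$F_1\ge0,\qquad F_1\le0,\qquad F_1=F_{01}=0\ \text{ and }\ |F_{001}|\le F_{101}.$$

Conversely, every such concatenation is an extremal. Each field is analytic near the corresponding compact set, because $F_{101}>0$ on the third one. After a subdivision of the arcs, only the flows on a fixed short time interval are needed.

For each of the finitely many sequences of arcs, the initial covectors and durations of these concatenations therefore form a bounded subanalytic set. On it the end-points and the total duration are subanalytic maps. On the set in the statement, $\mathcal T(z)$ is the least total duration of a concatenation with end-points $z$, and that set consists of the $z\in\mathcal N$ for which this least duration is at most $\mathcal T(\widehat z)+\eta$. Hence the graph of $\mathcal T$ and the set of minimizing parameters are subanalytic. A subanalytic selection and a cell decomposition finish the proof.

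For part 3, take as $\mathcal K$ a compact subanalytic neighborhood of the range of $\widehat\lambda$ in $\mathcal R$. Require in addition that the durations and graphs lie in subanalytic neighborhoods of the reference ones, contained in those which define the local problem. By Theorem 2 the minimizers satisfy these restrictions for $z$ near $\widehat z$, and the same argument applies. ∎

### 5.4. Bang–singular extremals

*Proof of Theorem 4, part 1.* Write $x=(x_1,w)$, so that $\dot w=g(t,x_1,w)$, and $\widehat p=(0,\widehat q)$ on the singular arc. Regard $x_1$ as a control. Along the arc, $x_1\mapsto qg$ has first derivative $-F_{01}=0$ and second derivative $-F_{101}<0$. Its local maximum $h(t,w,q)$ is therefore smooth, and is attained at a smooth $x_1=Y(t,w,q)$. The curve $(\widehat w,\widehat q)$ solves the Hamiltonian system of $h$.

The second variation of this regular problem is $\frac12\int_{\widehat\tau}^{\widehat T}\Gamma[\delta]^2$, where $\delta=(\delta_1,\delta_w)$, $\delta_1\in L^2$ and $\dot\delta_w=g_x\delta$. When $\delta_w$ vanishes at both ends, it equals $J''[y]$ with $y=\delta_1-\zeta_1$, so it is positive. Since $R>0$, weak compactness gives $K'$ such that

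$$\frac12\int_{\widehat\tau}^{\widehat T}\Gamma[\delta]^2+K'|\delta_w(\widehat T)|^2>0\qquad\text{if }\delta\neq0,\ \delta_w(\widehat\tau)=0 \tag{12}$$

(Hestenes, 1951, Theorem 13.2).

Transport the Lagrangian graph $q=\widehat q(\widehat T)-2K'(w-\widehat w(\widehat T))$ from time $\widehat T$ by the flow of $h$. A tangent Jacobi field satisfies $\frac d{dt}(\delta q\,\delta_w)=\Gamma[\delta]^2$. If $\delta_w(t)=0$ for some $t\in[\widehat\tau,\widehat T]$, then $\delta$, replaced by zero before $t$, annuls the form in (12). So the Jacobi field is trivial. The method of characteristics thus gives a smooth solution $\psi(t,w)$ of $\psi_t+h(t,w,\psi_w)=0$ near the closed singular arc, with $\psi_w=\widehat q$ along it.

Put $s=x_1-Y(t,w,\psi_w)$ and $X=\partial_t+f+u_1e$. Then $X\psi=-rs^2$ with $r$ smooth and positive. Along the singular arc $s=0$ and $Xs=u_1-\widehat u$, which has the sign of $u_1$. So $X$ is transversal to $\{s=0\}$, and near the arc we can solve

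$$X\chi=rs^2,\qquad \chi|_{s=0}=0 .$$

The solution has the form $\chi=\rho s^3$, with $\rho$ smooth and $3\rho\,Xs=r$ on $\{s=0\}$. For $V=\psi+\chi$ we obtain

$$XV=0,\qquad u_1V_xe=u_1s^2(3\rho+s\rho_{x_1})\ge0 .$$

Hence $V$ solves the equation in (5) near the closed singular arc, and $V_x=\widehat p$ on the arc.

Continue $V$ backwards, near the bang arc, by $XV=0$. Along that arc $V_x$ solves the adjoint equation, so it equals $\widehat p$. The inequality $u_1V_xe\ge0$ already holds near the junction. Near the rest of the bang arc it follows from $u_1\widehat\varphi>0$. ∎

*Proof of Theorem 4, part 2.* Near $\widehat\lambda(\widehat\tau)$, the set $\mathcal S=\{F_1=F_{01}=0,\ F_0=1\}$ is a manifold of dimension $2n-3$, by homogeneity and because $\{F_1,F_{01}\}=F_{101}\neq0$. For $\ell\in\mathcal S$, concatenate three arcs:

- the arc with control $u_1$ and duration $\tau_1$ which ends at $\ell$;
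- the singular arc of duration $\tau_2$ which starts at $\ell$;
- an arc with control $\pm1$ and duration $\tau_3$.

Their end-points define two smooth maps $\Psi_\pm(\ell,\tau_1,\tau_2,\tau_3)\in M\times M$ of $2n$ parameters, near $(\widehat\lambda(\widehat\tau),\widehat\tau,\widehat T-\widehat\tau,0)$. For $\tau_3\ge0$ the concatenations are normal extremals, because $F_{101}\pm F_{001}>0$ near the junctions. By Theorem 2 they are minimizers, and $\lambda(0)$, $\lambda(T)$, $T$ are Lipschitz functions of the end-points.

The junctions are simple zeros of $F_{01}$ along the bang flows. So $(\ell,\tau_1)$ is a smooth function of $\lambda(0)$ and, for each sign, $\tau_3$ is a smooth function of $\lambda(T)$. Therefore $\Psi_\pm$ have Lipschitz inverses on $\{\tau_3\ge0\}$. Their differentials are then injective, and they are local diffeomorphisms.

The two maps agree on $\{\tau_3=0\}$, whose image is a hypersurface through $\widehat z$. By uniqueness they send $\{\tau_3>0\}$ to opposite sides of it. In particular $\partial_{\tau_3}\Psi_+-\partial_{\tau_3}\Psi_-=(0,2f_1)$ is transversal to it. Choose coordinates in which the hypersurface is $\{s=0\}$ and $(0,f_1)=\partial_s$.

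The function $\mathcal T_{\rm loc}=\tau_1+\tau_2+\tau_3$ is smooth on each closed side, where

$$\partial_s\mathcal T_{\rm loc}=F_1(\lambda(T))=\tfrac12(F_{001}\pm F_{101})\tau_3^2+O(\tau_3^3)=k_\pm s^2 .$$

Here $k_\pm$ are smooth and $k_+>0>k_-$. So the derivatives up to order two match on the hypersurface, while $\partial_s^3\mathcal T_{\rm loc}$ jumps. ∎

## 6. Examples

**Vehicles with bounded steering.** Let $X,Y$ be analytic vector fields on a manifold $N$ of any dimension, and let $k$ be an analytic function on $M=N\times S^1$. Take

$$f_0=\cos\theta\,X+\sin\theta\,Y+k\,\partial_\theta,\qquad f_1=\partial_\theta .$$

The Dodgem car of Poggiolini and Stefani (2008) corresponds to $N=\mathbb R^2$, the coordinate fields, and $k=0$. The class also contains that car with any number of trailers, and in general the singular control can saturate.

Since $f_{101}=f_0$ modulo $f_1$, we have $F_{101}=H^{\max}$ on $\{F_1=0\}$. So every normal extremal lies in $\mathcal R$. By Theorem 3 it has finitely many arcs on each compact time interval. By Remark 2 and Theorem 1 its short subarcs are strict strong local minimizers.

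If $N$ is compact, part 2 of Theorem 3 applies to every pair with $0<\mathcal T<\infty$ whose minimizers have no lift with $H^{\max}=0$. If $N$ is a compact surface framed by $X,Y$, this last restriction is unnecessary, because $F_0,F_1,F_{01}$ have no common nonzero root.

**Infinitely many arcs.** Let $Z\subset[0,1]$ be any closed set with nonempty interior. Choose a smooth $\varphi\ge0$ with zero set $Z$ and with $2\varphi\varphi''<1$ on $[0,1]$. Choose a smooth $k$ with $0<k\le1$ such that $k<1$ exactly on the interior of $Z$. Consider

$$\dot x_1=1-\varphi'(x_1)x_2-\tfrac12x_2^2,\qquad \dot x_2=u-k(x_1).$$

The curve $\widehat\xi(t)=(t,0)$, $t\in[0,1]$, with $\widehat u=k$, has the normal lift $\widehat p=(1,\varphi)$. Along it $F_{101}=1$.

For a variation we have $\frac d{dt}(\widehat p\zeta)=-\varphi'y$. Integration over the components of the complement of $Z$ gives $\widehat p\zeta=-\varphi y$, that is, $\delta_1=-\varphi\delta_2$. Therefore

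$$J''[y]=\frac12\int_0^1(1-2\varphi\varphi'')\,\delta_2^2\,dt ,$$

which is positive for $y\ne0$. Assumption 3 holds because $\dot{\widehat\xi}$ and $f_1$ span the plane and $I_s\neq\emptyset$.

Theorems 1 and 2 thus apply, although the boundary of $Z$ may be a Cantor set of positive measure. The example also shows that part 1 of Theorem 3 fails for $C^\infty$ systems.
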